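\documentclass[11pt,a4paper]{article}
\usepackage{amsmath,amssymb,amsthm}
\usepackage[margin=27mm]{geometry}

\newtheorem{theorem}{Theorem}[section]
\newtheorem{lemma}[theorem]{Lemma}
\newtheorem{proposition}[theorem]{Proposition}

\newcommand{\FF}{\mathcal{F}}
\newcommand{\UU}{\mathcal{U}}
\newcommand{\AF}{\mathcal{AF}}
\newcommand{\ED}{\mathcal{ED}}
\newcommand{\IMopt}{\mathcal{IM}_{opt}}
\newcommand{\LSM}{\mathcal{LSM}}
\newcommand{\csp}{\mathrm{MAX\mbox{-}PROD\mbox{-}CSP}^{*}}
\newcommand{\IS}{\mathrm{MAX\mbox{-}PROD\mbox{-}IS}}
\newcommand{\BIS}{\mathrm{MAX\mbox{-}PROD\mbox{-}BIS}}
\newcommand{\FLOW}{\mathrm{MAX\mbox{-}PROD\mbox{-}FLOW}}
\newcommand{\apt}{\leq_{\mathrm{APT}}}
\newcommand{\po}{\mathrm{PO}}
\newcommand{\np}{\mathrm{NP}}
\newcommand{\rp}{\mathrm{RP}}
\newcommand{\Ex}{\mathbb{E}}

\begin{document}
\sloppy

\begin{center}
{\Large\bf Product Measures, Soft Clauses, and a Short Classification\\[1mm]
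of Boolean Constraint Satisfaction Problems}
\end{center}
\begin{center}
Claude\\
Autonomous unpublished manuscript
\end{center}

\begin{quote}
{\bf Abstract.}
Yamakami stated a trichotomy for the problem of maximizing a product of nonnegative Boolean constraints when unary constraints are free. We give a short proof of this classification, with one necessary correction. Its first two clauses are proved as stated. Its hardness clause is proved whenever some constraint is not log-supermodular. In every remaining case we show that, over rational weights, the asserted reduction exists if and only if $\np=\rp$; the constraint $2^{xyz}$ is such a case. The structural part of the proof is a single three-step lemma. It requires no classification of Boolean relations, no polymorphisms, and no limits of gadgets.

\medskip
\noindent{\bf keywords:} constraint satisfaction problem, multiplicative measure, log-supermodularity, approximation-preserving reducibility
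\end{quote}

\section{Classification under Product Measures}\label{sec:intro}

Creignou \cite{Cre95} and Khanna, Sudan, Trevisan, and Williamson \cite{KSTW01} determined which sets of Boolean constraints allow the number of satisfied constraints to be maximized efficiently. Yamakami \cite{Yam11} asked the same question for products of constraint values. For a set $\FF$ of functions $\{0,1\}^k\to\mathbb{R}^{\geq0}$ of various arities $k$, and the set $\UU$ of all such functions of arity one, his problem is the following.

\medskip
$\csp(\FF)$:
\begin{itemize}\itemsep0pt
\item {\sc Instance:} a finite set $H$ of applications $h(x_{i_1},\ldots,x_{i_k})$ of constraints $h\in\FF\cup\UU$ to variables among $x_1,\ldots,x_n$.
\item {\sc Solution:} an assignment $\sigma\in\{0,1\}^n$.
\item {\sc Measure:} the product $m(\sigma)$ of the values of these applications, to be maximized.
\end{itemize}

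His main theorem \cite[Theorem 1.1]{Yam11} has three clauses, whose notation is recalled in Section~\ref{sec:defs}.
\begin{itemize}\itemsep0pt
\item[(Y1)] If $\FF\subseteq\AF$ or $\FF\subseteq\ED$, then $\csp(\FF)\in\po$.
\item[(Y2)] Failing that, if $\FF\subseteq\IMopt$, then $\BIS\apt\csp(\FF)\apt\FLOW$.
\item[(Y3)] For all other $\FF$, $\IS\apt\csp(\FF)$.
\end{itemize}

{\em Clause (Y3) is false as stated unless $\np=\rp$}, so we do not prove it verbatim. The remedy is to enlarge $\IMopt$ to the set $\LSM$ of {\em log-supermodular} constraints, namely those $f$ with
\[
f(\alpha\wedge\beta)\,f(\alpha\vee\beta)\geq f(\alpha)\,f(\beta)\qquad\text{for all }\alpha,\beta,
\]
where $\wedge$ and $\vee$ act coordinatewise.

\begin{theorem}\label{thm:main}
For every finite or infinite constraint set $\FF$, the following hold.
\begin{enumerate}\itemsep0pt
\item If $\FF\subseteq\AF$ or $\FF\subseteq\ED$, then $\csp(\FF)\in\po$.
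\item If $\FF\subseteq\LSM$, and in particular if $\FF\subseteq\IMopt$, then
\[ \BIS\apt\csp(\FF)\apt\FLOW. \]
Indeed, all three problems have fully polynomial approximation schemes, and over rational weights they are in $\po$.
\item If $\FF\nsubseteq\ED$ and $\FF\nsubseteq\LSM$, then $\IS\apt\csp(\FF)$.
\end{enumerate}
\end{theorem}

This contains (Y1), (Y2), and all of (Y3) except for sets $\FF\subseteq\LSM$. The next theorem settles the status of those sets.

\begin{theorem}\label{thm:sharp}
Let weights be rational. For every $\FF\subseteq\LSM$, we have $\IS\apt\csp(\FF)$ if and only if $\np=\rp$. The set $\{2^{xyz}\}$ is contained in $\LSM$ and falls under {\rm(Y3)}. Consequently, {\rm(Y3)} is equivalent to $\np=\rp$.
\end{theorem}

The boundary drawn in Theorem~\ref{thm:main} is known from neighboring settings, and we do not claim it as new. Negative logarithms turn our problems into Boolean valued CSPs, whose exact complexity was classified by Cohen, Cooper, Jeavons, and Krokhin \cite{CCJK06}. Two of their eight tractable cases survive the addition of all unary costs, and these correspond to $\ED$ and $\LSM$. Kolmogorov and \v{Z}ivn\'y \cite{KZ13} treated free unary costs over all finite domains. Fulla and \v{Z}ivn\'y \cite{FZ17} simplified that proof and also gave direct gadget constructions for the Boolean case. For approximate counting, Bulatov, Dyer, Goldberg, Jerrum, and McQuillan \cite{BDGJM13} proved a classification governed by the same two classes.

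What we shorten is the passage from arbitrary constraints to a hard binary one. In \cite{Yam11}, this is an induction with separate treatments of affine, implicative, and full supports, and it draws on \cite{Yam10}. In \cite{BDGJM13}, it goes through relational clones and limits of gadgets. In the Boolean analysis of \cite{FZ17}, a separate minimal counterexample is examined for each of several polymorphisms and multimorphisms. Here one minimal counterexample (Lemma~\ref{lem:key}) and one substitution suffice, and zeros and weights are handled together. The only outside result needed for Theorem~\ref{thm:main} is that rational linear programs are solvable in polynomial time \cite{Kha79}.

Several ingredients are borrowed. Arity reduction for constraints outside $\ED$ is familiar from counting problems \cite{DGJ09,Yam10}, and Lemma~\ref{lem:key} is a maximization counterpart of the result of \cite{BDGJM13} that such constraints yield implication. The idea that a missing tuple of a minimal counterexample has all its neighbors present appears, for example, in \cite[Lemma 20]{FZ17}. Collapsing a violation of supermodularity to two variables is standard. The algorithm for $\LSM$ is the basic linear relaxation (see \cite{TZ12}) with the threshold rounding of Lov\'asz \cite{Lov83}; we include its analysis.

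\section{Definitions and Elementary Properties}\label{sec:defs}

Logarithms are to base $2$, and $0^0=1$. We write $\mathbf{0}$ for the all-zero tuple and $e_i$ for the $i$th unit tuple.

\subsection{Constraints and Constraint Sets}

The {\em support} of a constraint $f$ is $R_f=\{\alpha\mid f(\alpha)>0\}$. Constraints are written as tables in lexicographic order, so a binary $g$ is $(g(00),g(01),g(10),g(11))$. Thus $\Delta_0=(1,0)$, $\Delta_1=(0,1)$, $EQ=(1,0,0,1)$, and $XOR=(0,1,1,0)$. We need three sets from \cite{Yam11}.
\begin{enumerate}\itemsep0pt
\item $\ED$ consists of the products of unary constraints, $EQ$, and $XOR$.
\item $\AF$ consists of the products of unary constraints and relations $R_j(x_i,x_j)$, $j\neq i$, for one fixed $i$, where each $R_j$ is defined by linear equations over $GF(2)$.
\item $\IMopt$ consists of the products of unary constraints and constraints $(1,1,\lambda,1)$ with $0\leq\lambda<1$.
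\end{enumerate}
Call $(a,b,c,d)$ a {\em soft clause} if $ad\neq bc$ and at most one of its entries is zero.

\begin{lemma}\label{lem:basic}
We have $\AF\subseteq\ED$ and $\UU\subseteq\IMopt\subseteq\LSM$. A binary constraint lies outside $\ED$ if and only if it is a soft clause.
\end{lemma}

\begin{proof}
An equation over $GF(2)$ in at most two variables is a unary constraint, $EQ$, or $XOR$. Hence $\AF\subseteq\ED$. Unary constraints are log-supermodular, $(a,b,c,d)$ is log-supermodular exactly when $ad\geq bc$, and the defining inequality is preserved by products. Hence $\IMopt\subseteq\LSM$.

Finally, $(a,b,c,d)\in\ED$ exactly when $ad=bc$ (unary factors only), $b=c=0$ (a factor $EQ$), or $a=d=0$ (a factor $XOR$). Any other pair of zeros forces $ad=bc=0$. So the three conditions all fail exactly for soft clauses.
\end{proof}

\subsection{Maximization Problems and Reductions}

An instance of $\IS$ is a simple graph with vertex weights $w_v\geq0$, and the goal is an independent set $A$ maximizing $w(A)=\prod_{v\in A}w_v$. Its restriction to bipartite graphs is $\BIS$. An instance of $\FLOW$ is a digraph with arc weights $\rho_{uv}\geq1$ and vertex weights $w_v\geq0$. The goal is a Boolean labeling $\sigma$ maximizing the product of the $\rho_{uv}$ with $\sigma(u)\geq\sigma(v)$ and the $w_v$ with $\sigma(v)=1$.

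Let $m^*$ denote the optimal measure. A problem is in $\po$ if an optimal solution can be found in polynomial time. A {\em randomized approximation scheme}, given an instance and $\varepsilon\in(0,1)$, returns with probability at least $3/4$ a solution of measure at least $2^{-\varepsilon}m^*$. An {\em FPTAS} does so deterministically, in time polynomial in the instance size and $1/\varepsilon$.

Following \cite{Yam11}, which adapts \cite{DGGJ03}, we write $P\apt Q$ if some oracle algorithm is a randomized approximation scheme for $P$ whenever its oracle is one for $Q$. Its running time and the inverse tolerances of its queries must be polynomial in the instance size and $1/\varepsilon$. The oracle need not be called, so
\begin{equation}\label{eq:trivial}
\text{if $P$ has an FPTAS, then $P\apt Q$ for every $Q$.}
\end{equation}

Since \cite{Yam11} does not fix an encoding, we do so here. Every application in an instance comes with its table. Weights are either rationals in binary, on a Turing machine, or arbitrary reals, with exact arithmetic and comparisons at unit cost and finitely many built-in constants. In the real case, a weight $w>0$ contributes $1+|\log w|$ to the instance size. Our proofs apply to both conventions except where rational weights are specified.

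\subsection{Gadgets and Marginals}

We say that $\FF$ {\em expresses} $g$ if $g$ arises from a product of applications of constraints in $\FF\cup\UU$, called a {\em gadget}, by maximizing over auxiliary variables. We shall only combine gadgets that pairwise share at most one variable. Once all factors depending on the same single variable are merged into one unary constraint, no application is then repeated. Thus our instances are sets, as required.

A {\em marginal} of $f$ is obtained by multiplying one copy of $f$ by unary constraints and maximizing over a proper, possibly empty, subset of its variables. Marginals of $f$ are expressed by $\{f\}$, and a marginal of a marginal is a marginal. {\em Pinning} a variable to $c$ is the special case that uses $\Delta_c$.

We need just one reduction.

\begin{lemma}\label{lem:IS}
If $\FF$ expresses a constraint $g=(a,b,c,d)$ with $ad<bc$ and $(a,d)\neq(0,0)$, then $\IS\apt\csp(\FF)$.
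\end{lemma}

\begin{proof}
We have $b,c>0$. We may assume $a>0$, since otherwise we exchange the roles of $0$ and $1$ below. Multiplying $g(x,y)$ by $(1/a,1/c)$ on $x$ and by $(1,a/b)$ on $y$ shows that $\FF$ expresses $(1,1,1,\lambda)$, where $\lambda=ad/(bc)<1$.

Take a weighted graph and a tolerance $\varepsilon$. Delete the vertices with $w_v\leq1$, which does not change the optimum. We may suppose that $n\geq1$ vertices remain. Let $N$ be the least positive integer with $2w_v\lambda^N\leq1$ for all $v$; it is at most linear in the instance size. By bisection, approximate each $w_v^{1/N}$ from above to within $\varepsilon/(4nN)$. The resulting numbers $u_v$ satisfy
\[
w_v\leq u_v^N\leq 2^{\varepsilon/(2n)}w_v,\qquad\text{and hence}\qquad \lambda u_v\leq1 .
\]

Put $(1,u_v)$ on each vertex $v$, and put a gadget for $(1,1,1,\lambda)$, with fresh auxiliary variables, on each edge. If $S$ is the set of vertices assigned $1$, the best measure over the auxiliary variables is $M(S)=\lambda^{e(S)}u(S)$, where $e(S)$ counts the edges inside $S$ and $u(S)=\prod_{v\in S}u_v$. If $v$ lies on an edge inside $S$, then
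\[ M(S)\leq\lambda u_v\,M(S\setminus\{v\})\leq M(S\setminus\{v\}). \]
Deleting such vertices one at a time therefore yields an independent set $A$ with $u(A)\geq M(S)$.

Call the oracle once, with tolerance $\varepsilon/(2N)$, and repair its answer in this way. Let $A^*$ be an optimal independent set for $w$. With probability at least $3/4$ we get $u(A)\geq2^{-\varepsilon/(2N)}u(A^*)$, and then
\[
w(A)\geq2^{-\varepsilon/2}u(A)^N\geq2^{-\varepsilon}u(A^*)^N\geq2^{-\varepsilon}w(A^*).\qedhere
\]
\end{proof}

\section{Proof of the Main Theorem}

We first give two algorithms and derive both theorems from one structural proposition. That proposition is proved in Section~\ref{sec:second}.

\subsection{First Step: Algorithms and the Case Division}

\begin{proposition}\label{prop:ED}
$\csp(\ED)$ is in $\po$.
\end{proposition}

\begin{proof}
If some constraint is identically zero, every assignment is optimal. Any other $h\in\ED$ can be factored from its table. List the conditions $x_i=c$, $x_i=x_j$, and $x_i\neq x_j$ that hold throughout $R_h$. They group the nonconstant variables into classes. Since $h\in\ED$, these conditions define $R_h$, and on $R_h$ the function $h$ is a constant times one unary factor per class. These factors are read off by fixing a point of $R_h$ and flipping one class at a time.

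The instance is now a product of unary, $EQ$, and $XOR$ factors. In each connected component of the graph of binary factors, the value of one variable forces all the others. Try both values and keep the better one.
\end{proof}

\begin{proposition}\label{prop:LSM}
$\csp(\LSM)$ has an FPTAS, and over rational weights it is in $\po$.
\end{proposition}

\begin{proof}
For brevity, let $h$ denote both an application $h(x_{i_1},\ldots,x_{i_k})\in H$ and its constraint. Consider the following linear program. Its unknowns are numbers $p_1,\ldots,p_n\in[0,1]$ and, for each $h\in H$, a probability distribution $\mu_h$ on $R_h$ with mean $(p_{i_1},\ldots,p_{i_k})$. It maximizes
\[ L=\sum_{h\in H}\Ex_{\mu_h}[\log h]. \]
An assignment $\sigma$ of positive measure gives a feasible point with $L=\log m(\sigma)$. So if the program is infeasible, every assignment is optimal.

Given a feasible point, draw $\theta$ uniformly from $(0,1]$, and let $\sigma_\theta$ set $x_i=1$ exactly when $p_i\geq\theta$. We claim that
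\begin{equation}\label{eq:round}
\Ex_\theta[\log m(\sigma_\theta)]\geq L.
\end{equation}
Fix $h$. The distributions $\nu$ on $R_h$ with the same mean as $\mu_h$ and with $\Ex_\nu[\log h]\geq\Ex_{\mu_h}[\log h]$ form a nonempty compact set. Choose one that maximizes the expected squared Hamming weight. Suppose its support contains incomparable $\alpha$ and $\beta$. Move a small mass from $\alpha$ to $\alpha\wedge\beta$ and the same mass from $\beta$ to $\alpha\vee\beta$. This preserves the mean. By log-supermodularity, it stays inside $R_h$ and does not decrease $\Ex_\nu[\log h]$. It strictly increases the expected squared weight, a contradiction.

Thus $\nu$ is supported on a chain, and the events $\alpha_j=1$ are nested. For each nonempty set $J$ of coordinates, the probability that $\alpha_j=1$ for all $j\in J$ is therefore $\min_{j\in J}p_{i_j}$. The same holds for the restriction of $\sigma_\theta$ to $(x_{i_1},\ldots,x_{i_k})$. By inclusion--exclusion, this restriction has distribution $\nu$. Summing over $h$ proves \eqref{eq:round}.

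Now replace each coefficient $\log h(\alpha)$ by a rational within $\varepsilon/(2|H|)$ of it. This changes $L$ by at most $\varepsilon/2$ at every feasible point. An optimal point of the rational program thus has true value $L\geq\log m^*-\varepsilon$. Output the best of its at most $n+1$ assignments $\sigma_\theta$. By \eqref{eq:round}, the output $\sigma$ has $m(\sigma)\geq2^{-\varepsilon}m^*$. The running time is polynomial in the instance size and $\log(1/\varepsilon)$.

For a rational instance of bit length $s$, let $D$ be the product of the denominators of all table entries. Every measure, multiplied by $D$, is an integer at most $2^s$. If $m^*>0$, the choice $\varepsilon=2^{-s}$ gives $D(m^*-m(\sigma))<\varepsilon Dm^*\leq1$, so $\sigma$ is optimal.
\end{proof}

All other constraint sets satisfy the hypothesis of Lemma~\ref{lem:IS}.

\begin{proposition}\label{prop:key}
If $\FF\nsubseteq\ED$ and $\FF\nsubseteq\LSM$, then $\FF$ expresses a constraint $(a,b,c,d)$ with $ad<bc$ and $(a,d)\neq(0,0)$.
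\end{proposition}

Granting this for the moment, we obtain both theorems.

\begin{proof}[Proof of Theorem~\ref{thm:main}]
Part (1) follows from Lemma~\ref{lem:basic} and Proposition~\ref{prop:ED}. Part (3) follows from Proposition~\ref{prop:key} and Lemma~\ref{lem:IS}.

For part (2), recall that $\IMopt\subseteq\LSM$. In $\FLOW$, an arc contributes the constraint $(\rho,1,\rho,\rho)$, which is in $\LSM$ because $\rho\geq1$. In $\BIS$, encode membership by $1$ on the left side and by $0$ on the right side. An edge then contributes $(1,1,0,1)\in\LSM$, the optimum is at least $1$, and every assignment of positive measure encodes an independent set. Vertex weights are unary in both problems. So Proposition~\ref{prop:LSM} applies to all three problems, and both reductions follow from \eqref{eq:trivial}.
\end{proof}

\begin{proof}[Proof of Theorem~\ref{thm:sharp}]
Suppose that $\IS\apt\csp(\FF)$ with $\FF\subseteq\LSM$. Run the reduction with the algorithm of Proposition~\ref{prop:LSM} as its oracle, with all vertex weights $2$, and with $\varepsilon=1/2$. In polynomial time and with probability at least $3/4$, it finds an independent set of maximum cardinality. The independence and size of the output can be checked. So the $\np$-complete independent set problem is in $\rp$, and $\np=\rp$.

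Conversely, if $\np=\rp$, then $\np$ queries can be answered in randomized polynomial time with exponentially small error. Binary search for the optimum, followed by fixing the vertices one at a time, then solves $\IS$ exactly. This is an APT-reduction that makes no oracle call.

Finally, let $f(x,y,z)=2^{xyz}$. The log-supermodular inequality is an equality for comparable $\alpha,\beta$, and incomparable $\alpha,\beta$ have $f(\alpha)=f(\beta)=1$. Hence $f\in\LSM$. A function of at most two of $x,y,z$ has the same product over the four points of even parity as over the four points of odd parity. The same is then true of every ternary member of $\AF\cup\ED\cup\IMopt$. For $f$, these products are $1$ and $2$. Thus $\{f\}$ falls under (Y3), and so (Y3) implies $\np=\rp$. In turn, $\np=\rp$ implies (Y3) by the previous paragraph.
\end{proof}

This example also locates the error in \cite{Yam11}. The proof sketch of Proposition 3.2(2) there infers that a positive $f$ is in $\IMopt$ because a binary pinning of $f$ is. Every binary pinning of $2^{xyz}$ is in $\IMopt$, while $2^{xyz}$ is not.

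\subsection{Second Step: Extracting a Soft Clause}\label{sec:second}

The following lemma replaces the case analyses mentioned in Section~\ref{sec:intro}.

\begin{lemma}\label{lem:key}
Every constraint outside $\ED$ has a marginal that is a soft clause.
\end{lemma}

\begin{proof}
Among its marginals outside $\ED$, let $f$ have the least arity $k$. Then $k\geq2$, and if $k=2$ we are done by Lemma~\ref{lem:basic}. Suppose $k\geq3$. We derive a contradiction from the property that $f\notin\ED$ while all marginals of $f$ of smaller arity are in $\ED$. This property is unaffected by complementing variables.

{\em (i) $f$ has a zero.} Otherwise, each binary pinning of $f$ is positive and in $\ED$, so it satisfies $ad=bc$. Thus the factor $r_i$ by which $f$ changes when $x_i$ goes from $0$ to $1$ is unaltered by flipping any other variable. So each $r_i$ is a constant, and $f=f(\mathbf{0})\prod_i r_i^{x_i}\in\ED$, a contradiction. After complementing variables, we may assume $f(\mathbf{0})=0$.

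{\em (ii) $f(e_i)>0$ for every $i$.} Otherwise, $\max_{x_i}f\in\ED$ vanishes at $\mathbf{0}$, and so does one of its factors. That factor is unary or $XOR$, and it is nonzero throughout $R_f$. Hence all of $R_f$ satisfies a relation $R$ of the form $\Delta_1(x_j)$ or $XOR(x_j,x_l)$ with $l\neq j$. Since $R$ determines $x_j$ from the other variables, $f=R\cdot\max_{x_j}f\in\ED$, a contradiction.

{\em (iii) $f$ has a binary marginal outside $\ED$.} For rational $0<t<1$, consider the marginal
\[
(a,b,c,d)=\max_{x_3,\ldots,x_k}\ t^{\,x_3+\cdots+x_k}f(x_1,\ldots,x_k).
\]
With $K$ the largest value of $f$, steps (i) and (ii) give
\[
0<tf(e_3)\leq a\leq tK,\qquad b\geq f(e_2)>0,\qquad c\geq f(e_1)>0,\qquad d\leq K.
\]
For small $t$ we get $ad\leq tK^2<f(e_1)f(e_2)\leq bc$. This marginal is then a soft clause, which contradicts the minimality of $k$.
\end{proof}

\begin{proof}[Proof of Proposition~\ref{prop:key}]
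Choose $f\in\FF$ and $\alpha,\beta$ with $f(\alpha\wedge\beta)f(\alpha\vee\beta)<f(\alpha)f(\beta)$. Pin each coordinate with $\alpha_i=\beta_i$ to this common value. Substitute $x$ where $\alpha_i>\beta_i$ and $y$ where $\alpha_i<\beta_i$. This expresses
\[
(a,b,c,d)=\bigl(f(\alpha\wedge\beta),\,f(\beta),\,f(\alpha),\,f(\alpha\vee\beta)\bigr),\qquad ad<bc.
\]
We are done unless $a=d=0$. In that case, multiplying by $(1/b,1/c)$ on $x$ shows that $\FF$ expresses $XOR$.

Since $\FF\nsubseteq\ED$, Lemma~\ref{lem:key} shows that $\FF$ also expresses a soft clause $g=(a',b',c',d')$. It therefore expresses
\[ \max_z\ g(x,z)\,XOR(z,y)=(b',a',d',c'). \]
These two soft clauses have determinants $\pm(a'd'-b'c')\neq0$, and each has at most one zero entry. The one with negative determinant is the required constraint.
\end{proof}

Both theorems are now proved. We remark that the lower bound in (Y2) can also be obtained by a gadget, without \eqref{eq:trivial}. On a bipartite graph, the meanings of $0$ and $1$ can be chosen separately on the two sides. The reduction of Lemma~\ref{lem:IS} then works with any soft clause, and Lemma~\ref{lem:key} supplies one whenever $\FF\nsubseteq\ED$.

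\end{document}
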